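# Solving sufficient linear complementarity problems with a number of trust-region linear programs polynomial in the dimension and the optimized handicap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear complementarity problem with a sufficient $n\times n$ matrix, viewed as an equation over a polyhedral set. The problem may be nonmonotone and degenerate, and its solutions may be nonisolated. We give a deterministic trust-region method with linear programming subproblems that finds an exact solution or detects infeasibility. The numbers of subproblems and of other arithmetic operations are polynomial in $n$ and in the optimized handicap $\kappa^*$, the infimum of the handicap over positive row scalings. The bound involves no bit length and no error bound constant, and the method needs to know neither $\kappa^*$ nor a good scaling. It adapts the norm of the trust region and the norm of the merit function by the same squaring rule. Since $\kappa^*$ can be exponentially large, the result does not give polynomial time for all sufficient matrices.

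**Keywords:** Linear complementarity, sufficient matrices, handicap, trust-region method, LP-Newton method, strongly polynomial algorithms

## 1 Introduction

Many optimality and equilibrium conditions are complementarity systems, and these can be written as constrained equations. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider the linear complementarity problem (LCP) in the form

$$F(z)=0,\qquad z\in\Omega, \tag{1}$$

where $z=(v,w)$, $F(z):=(v_1w_1,\dots,v_nw_n)$ and $\Omega:=\{(v,w)\ge0\mid w=Mv+q\}$.

The LP-Newton method of Facchinei, Fischer and Herrich [9] treats constrained equations through a sequence of linear programs (LPs). It was globalized by a line search in [10]. Becher, Fernández and Ramos [1] globalized it by a trust region, allowed arbitrary polyhedral norms in the domain and range, and proved fast local convergence under a Hölder error bound and further assumptions.

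These results do not say how many LPs are needed to reach a solution. The region of fast convergence depends on an error bound constant, and outside that region only stationarity is guaranteed. For example, take $n=1$, $M=0$ and $q=1$. The residual used in [1] is $(\xi-v,\,1-w,\,\min\{v,w\})$, and its maximum norm has a local minimum of value $1/2$ at $(\xi,v,w)=(1,1,1/2)$.

The standard class for a global theory of (1) beyond monotonicity is that of sufficient matrices [3]. It contains all positive semidefinite matrices and all P-matrices. The criss-cross method is finite on this class [7], but may take exponentially many steps. The interior point method of Kojima, Megiddo, Noma and Yoshise [15] is polynomial in the bit length of the data and in a parameter called the handicap. Ma, Végh and Vladu [16] reduced the dependence on the handicap to its square root. E.-Nagy and Végh [8] replaced the handicap by its optimized value $\kappa^*$, using the ellipsoid method to find a scaling. All these polynomial bounds involve the bit length. Its removal, in whole or in part, has been studied for structured convex quadratic programs [4, 12, 20], and a strongly polynomial algorithm for general linear programming is presented in the preprint [18].

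Here we remove the bit length for sufficient LCPs, with one LP as the unit of work. **For every real sufficient matrix $M$ and every $q$, our method solves (1) exactly, or finds that $\Omega$ is empty, with**

$$O\big(n^{36}(1+\kappa^*)^6\log^7(n+\kappa^*)\big)$$

**linear programs** (Theorem 4.4). No convexity, interior point, strict complementarity or uniqueness is assumed. Together with any strongly polynomial LP algorithm, this is strongly polynomial on every class of sufficient matrices with $\kappa^*$ polynomially bounded in $n$. The exponents have not been optimized, and the dependence on the handicap is worse than in [16].

The proof has three ingredients. A square-root estimate, which takes the place of the error bound, identifies a coordinate of a trial point that is too large. A rule for the trust-region radii turns such information into quadratically decreasing sequences. Finally, a quadratically decreasing sequence of ratios of minors has only $O(n^2\log n)$ terms, whatever the data.

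Several ideas have precedents. The radius rule is a coordinatewise, logarithmic relative of the look-ahead Newton–Dinkelbach method [5]. The bound on sequences is a nonlinear analogue of a lemma of Goemans [17]. It rests on the familiar fact that very rapidly varying sequences satisfy no small algebraic relation [14]. Our descent steps are of Frank–Wolfe type [11]. That a failed run can certify a large handicap is known from [13], and using the failure to improve the scaling is the idea of [8].

Section 2 fixes the notation and analyses the radius rule. Section 3 treats a fixed merit function. Section 4 adapts the merit function and proves the main theorem. Two examples follow in Section 5, and Section 6 closes with remarks.

## 2 Basic definitions and preliminary results

We assume $n\ge2$, put $N:=2n$, and use the convention $1/\infty=0$. Arithmetic operations are $+,-,\times,/$ and comparisons. All our LPs have pointed feasible sets and, when feasible, finite optimal values. Solving one means obtaining an optimal vertex or learning that it is infeasible.

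For $A\in\mathbb R^{n\times n}$, $\sigma\in\mathbb R^n_{++}$ and $d\in\mathbb R^n$, let

$$\Sigma^\pm(A,\sigma,d):=\sum_{j=1}^n\sigma_j\max\{\pm d_j(Ad)_j,\,0\}.$$

For $\pi\in\mathbb R^n_{++}$ and $\kappa\ge0$, the matrix $\operatorname{diag}(\pi)M$ belongs to the class $P_*(\kappa)$ if

$$\Sigma^-(M,\pi,d)\le(1+4\kappa)\,\Sigma^+(M,\pi,d)\qquad\text{for all } d\in\mathbb R^n. \tag{2}$$

A matrix is *sufficient* if and only if it belongs to some $P_*(\kappa)$ [19], and the reader may take this as the definition. The least such $\kappa$ is its *handicap*. The *optimized handicap* $\kappa^*$ of $M$ is the infimum of the numbers $\kappa\ge0$ for which (2) holds with some $\pi\in\mathbb R^n_{++}$.

The following notion will replace the bit length.

**Definition 2.1.** A set $\mathcal V\subset(0,\infty)$ has *depth at most* $\Lambda$ if the following holds for every $\tau>0$. Whenever $\rho_1,\dots,\rho_s$ all belong to $\{\tau\nu\mid\nu\in\mathcal V\}$, or all belong to $\{\tau/\nu\mid\nu\in\mathcal V\}$, and

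$$\rho_1\le\tfrac12,\qquad \rho_{l+1}\le\rho_l^2\quad(1\le l<s), \tag{3}$$

we have $s\le\Lambda$.

Multiplying $\mathcal V$ by a positive constant does not affect this property.

**Lemma 2.2.** *Let $\xi\in\mathbb R^m$ and let $D\ge1$ be an integer. Suppose that every element of $\mathcal V$ has the form $P(\xi)/Q(\xi)$, where $P$ and $Q$ are integer polynomials of degree less than $D$, each with sum of absolute coefficients at most $2^D$. Then $\mathcal V$ has depth at most $2(m+2)\log_2(4(m+2)D)$.*

*Proof.* Take a sequence as in Definition 2.1 and regard $\tau$ as one more variable. Then $\rho_l=P_l(\xi,\tau)/Q_l(\xi,\tau)$, with degrees at most $D$ and the same coefficient bound.

List the $2^s$ products $\rho_J:=\prod_{l\in J}\rho_l$, $J\subseteq\{1,\dots,s\}$, in increasing order of $\sum_{l\in J}2^l$. Each product is obtained from the preceding one through a factor $\rho_l/(\rho_1\cdots\rho_{l-1})$ for some $l$. By (3), this factor is nonincreasing in $l$, so it is at most $1/2$. Hence the $2^{2^s}$ subset sums of the list are distinct.

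After multiplication by $\prod_lQ_l(\xi,\tau)\neq0$, each subset sum is the value at $(\xi,\tau)$ of an integer polynomial of degree at most $sD$, with coefficients bounded by $2^{s+sD}$ in absolute value. Such a polynomial has at most $(2sD)^{m+1}$ coefficients, and each has at most $2^{4sD}$ possible values. Distinct values need distinct polynomials, so

$$2^s\le4sD\,(2sD)^{m+1}\le(4sD)^{m+2}.$$

With $t:=s/(m+2)$ and $C:=4(m+2)D$, this reads $2^t\le Ct$. If $t\ge4$, then $t\le2^{t/2}$ and therefore $t\le2\log_2C$. If $t<4$, the same bound holds because $C\ge8$. □

**Corollary 2.3.** *There is an integer $\Lambda=O(n^2\log n)$, depending only on $n$, with the following property. Suppose that every element of $\mathcal V$ is a quotient whose numerator and denominator are signed sums of at most two products of at most two minors of $(M\ \ I\ \ q)$. Then every positive multiple of $\mathcal V$ has depth at most $\Lambda$.*

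*Proof.* These polynomials in the $m=n^2+n$ entries of $(M,q)$ have degree at most $2n$ and coefficient sum at most $2(n!)^2$. Apply Lemma 2.2 with $D=2n^2+1$. □

We now describe the radius rule, which will be used three times. It takes a finite index set $I$ and a fixed set $\mathcal U\subseteq(0,\infty]^I$ of *admissible* radii. We require that $r\in\mathcal U$ and $\tilde r\ge r$ imply $\tilde r\in\mathcal U$. It also takes a *test*, which may depend on the whole history of the run.

**Algorithm 1** Squaring rule for the radii.

Start with $u_i=a_i=\infty$ for all $i\in I$.

1. Set $r_i:=u_i^2/a_i$ if $u_i<\infty$, and $r_i:=\infty$ otherwise.
2. If $r\in\mathcal U$, go to Step 3. Otherwise, if $a=u$, stop and report *exhaustion*. If $a\ne u$, *reset* by setting $a:=u$, and go to Step 1.
3. Call the test. It either ends the run or supplies a *cut* $(i,\nu)$, where $i\in I$, $\nu\in\mathcal V$ and $\nu\le r_i/2$.
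4. Set $u_i:=\nu$. If $a_i=\infty$, also set $a_i:=\nu$. Go to Step 1.

Thus $u$ records the bounds obtained so far, and the trial radius $r_i$ repeats the reduction already made from $a_i$ to $u_i$.

**Proposition 2.4.** *Let $\ell:=|I|$ and let $\mathcal V$ have depth at most $\Lambda$. For any test, Algorithm 1 executes Step 2 at most*

$$T(\ell):=(\ell\Lambda+2)(\ell\Lambda+\ell+1)$$

*times.*

*Proof.* The vectors $u$ and $a$ never increase, $r\le u\le a$, and the finite entries of $u$ and $a$ belong to $\mathcal V$. Moreover, $u_i$ and $a_i$ become finite together, and either $u_i=a_i$ or $u_i\le a_i/2$.

Consider a stretch without resets and fix $i$. At most one cut makes $u_i$ finite. Every other cut on $i$ leaves $a_i$ fixed and replaces $\rho=u_i/a_i\le1$ by a number at most $\rho^2/2$. By Definition 2.1, there are at most $\Lambda$ such cuts. The stretch therefore contains at most $\ell(\Lambda+1)+1$ executions of Step 2.

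Now suppose that at least $R\ge2$ resets occur, and let $\bar u$ be the value of $u$ at reset $R-1$. The next trial vector is $\bar u$. It is admissible, since otherwise the run would be exhausted before reset $R$.

At each of the first $R-1$ resets we have $r\notin\mathcal U$, so some index satisfies $r_i<\bar u_i\le u_i$. Charge the reset to that index. Just before the reset we have $u_i<a_i<\infty$, and consequently

$$\frac{\bar u_i}{a_i}\le\frac12,\qquad 
\frac{\bar u_i}{a_i}=\frac{r_i}{\bar u_i}\Big(\frac{\bar u_i}{u_i}\Big)^2<\Big(\frac{\bar u_i}{u_i}\Big)^2 .$$

All later values of $a_i$ are at most this $u_i$. Hence the numbers $\bar u_i/a_i$ at the resets charged to $i$, read backwards in time, satisfy (3). Each index is thus charged at most $\Lambda$ times. It follows that $R\le\ell\Lambda+1$, and there are at most $\ell\Lambda+2$ stretches. □

## 3 Global convergence with a fixed merit function

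In this section $M$ is arbitrary and $\Omega\ne\emptyset$. Fix weights $\pi\in\mathbb R^n_{++}$ and define

$$f(z):=\sum_{j=1}^n\pi_jv_jw_j,\qquad [x,z]:=\langle\nabla f(x),z\rangle,\qquad \Delta(x):=\max_{z\in\Omega}\,[x,x-z].$$

On $\Omega$, the merit function $f$ is a weighted $\ell_1$ norm of $F$. The form $[\cdot,\cdot]$ is symmetric, bilinear and nonnegative on $\mathbb R^N_+\times\mathbb R^N_+$, and $[z,z]=2f(z)$. For $x\in\Omega$, the number $\Delta(x)$ is the reduction predicted by the linear model without a trust region. The maximum is attained, since $[x,z]\ge0$ on $\Omega$.

For $c\in\mathbb R^N_+$ and $r\in(0,\infty]^N$, our subproblem is

$$\underset{z\in\Omega}{\text{minimize}}\quad\langle c,z\rangle+\sum_{i=1}^N\frac{z_i}{r_i}. \tag{4}$$

By a *search with cost $c$* we mean Algorithm 1 with $I=\{1,\dots,N\}$, where $r$ is admissible if the optimal value of (4) is at most $1$. The test then receives an optimal vertex $z$. This vertex satisfies $\langle c,z\rangle\le1$ and lies in the trust region $0\le z\le r$.

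Our cuts will have the form $(i,z_i/2)$ with $z_i>0$. By Cramer's rule, Corollary 2.3 applies to these values. A search therefore solves at most $T(N)=O(n^6\log^2n)$ subproblems (4). The next lemma selects the index.

**Lemma 3.1.** *Let $\theta\in(0,1)$ and $y,z\in\Omega$, with $f(z)>0$ and $f(y)\le\theta^2f(z)$. Put*

$$x:=(1-\theta)y+\theta z,\qquad\phi:=\theta\,[x,z],$$

*and let $i$ maximize $z_i\,\partial_if(x)$. Then $\phi>0$, $z_i>0$, $\max\{f(x),f(y)\}\le\phi$, and*

$$\frac{\zeta_i}{z_i}\le N\theta\,\frac{[x,\zeta]}{\phi}\qquad\text{for all }\zeta\in\mathbb R^N_+. \tag{5}$$

*Proof.* We have

$$\phi=\theta(1-\theta)[y,z]+2\theta^2f(z),\qquad 
f(x)=(1-\theta)^2f(y)+\theta(1-\theta)[y,z]+\theta^2f(z).$$

Thus $\phi>0$, and $\phi$ bounds both $f(x)$ and $f(y)$. By the choice of $i$,

$$z_i\,\partial_if(x)\ge[x,z]/N=\phi/(N\theta)>0.$$

Together with $[x,\zeta]\ge\zeta_i\,\partial_if(x)$, this gives (5). □

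We call $(i,z_i/2)$ the *cut generated by* $(y,z)$, and $(x,\phi)$ its *witness*. Given an integer $H\ge1$, set

$$\delta:=\frac1{4H},\qquad\theta:=\frac1{100N^2H^2},\qquad t:=\frac{\delta\theta^2}2. \tag{6}$$

**Algorithm 2** Trust-region step.

Take $y\in\Omega$ with $f(y)>0$. Start a new search with cost $c=\nabla f(y)/((2-\delta)f(y))$, using the following test at a vertex $z$.

1. If $\theta^2f(z)<f(y)$, end the search and return $y^+:=(1-t)y+tz$.
2. Otherwise, supply the cut generated by $(y,z)$.

**Algorithm 3** Method with fixed weights.

Take $\pi$, $H$ and a vertex $y$ of $\Omega$. Start a search with cost $c=0$, using the following test at a vertex $z$.

1. If $f(z)<f(y)$, set $y:=z$.
2. While $f(y)>\theta^2f(z)$, replace $y$ by the output of Algorithm 2.
3. If $f(y)=0$, stop and return $y$.
4. Supply the cut generated by $(y,z)$.

We make three comments. (i) Each search has its own vectors $u$, $a$ and $r$, and its cost stays fixed. (ii) Every call of Algorithm 2 has $f(y)>0$, and every cut meets the hypotheses of Lemma 3.1. (iii) If any search is exhausted, Algorithm 3 halts, and we say that it *breaks down*.

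**Proposition 3.2.** *In Algorithm 3, $f(y)$ never increases. The algorithm returns a solution of (1) or breaks down after $O(n^{16}H^6\log^5(nH))$ LPs.*

*Proof.* The vertex accepted by Algorithm 2 satisfies $[y,z]\le(2-\delta)f(y)$ and $f(z)\le f(y)/\theta^2$. Hence

$$\frac{f(y^+)}{f(y)}\le(1-t)^2+t(1-t)(2-\delta)+\frac{t^2}{\theta^2}\le1-\delta t+\frac{t^2}{\theta^2}=1-\frac{\delta^2\theta^2}4 .$$

Step 2 of Algorithm 3 starts with $f(y)\le f(z)$. It therefore calls Algorithm 2 at most

$$\big\lceil8(\delta\theta)^{-2}\ln(1/\theta)\big\rceil=O(n^4H^6\log(nH))$$

times. By Proposition 2.4, each call uses at most $T(N)$ LPs, and the outer search has at most $T(N)$ passes. □

Breakdown is excluded by the following condition on the merit function.

**Assumption 1.** *For all $x,z\in\Omega$,*

$$[x,z]\le H\big(f(x)+f(z)\big), \tag{7}$$

$$\Delta(x)\ge f(x)/H. \tag{8}$$

Inequality (8) is a quantitative form of the property, studied in [3], that stationary points are solutions. Inequality (7) explains the cuts. If $0<f(y)<f(z)$, we may apply Lemma 3.1 with $\sqrt{f(y)/f(z)}$ in place of $\theta$. For the index $i$ that it selects, (5) and (7) give

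$$z_i^*\le2NH\sqrt{f(y)/f(z)}\;z_i\qquad\text{for every solution }z^*.$$

This is a Hölder estimate of order $1/2$ in one computable coordinate, with a constant depending only on $N$ and $H$.

For Section 4 we need an explicit violation whenever the algorithm fails.

**Proposition 3.3.** *If Algorithm 3 breaks down, then a pair of points of $\Omega$ violating (7), or a point of $\Omega$ violating (8), can be computed with $O(n^3)$ further arithmetic operations.*

*Proof.* Let $u$ be the final vector of the exhausted search, so that $u$ is inadmissible. Let $y$ be the current point, $\mu:=f(y)$ and $J:=\{i\mid u_i<\infty\}$. For $i\in J$, let $(x^i,\phi_i)$ be the witness of the last cut on $i$ in that search. Since $f(y)$ never increases, Lemma 3.1 gives

$$f(x^i)\le\phi_i,\qquad\mu\le\phi_i,\qquad\frac{\zeta_i}{u_i}\le2N\theta\,\frac{[x^i,\zeta]}{\phi_i}\quad(\zeta\ge0). \tag{9}$$

Check (7) for all pairs among $y$ and the points $x^i$. If a check fails, we are done. Otherwise,

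$$[y,x^i]\le2H\phi_i,\qquad[x^i,x^k]\le H(\phi_i+\phi_k)\qquad(i,k\in J). \tag{10}$$

By (9) and (10), $\sum_iy_i/u_i\le4N^2H\theta\le1$, so $u$ is admissible for the cost $c=0$. The exhausted search must therefore belong to Algorithm 2. Thus $\mu>0$ and

$$[y,z]+2\mu\sum_{i\in J}\frac{z_i}{u_i}>(2-\delta)\mu\qquad\text{for all }z\in\Omega. \tag{11}$$

Put $\varepsilon:=4N\theta$, and define

$$p:=y+\varepsilon\sum_{i\in J}\frac\mu{\phi_i}x^i,\qquad\omega:=1+\varepsilon\sum_{i\in J}\frac\mu{\phi_i},\qquad\bar x:=p/\omega .$$

The point $\bar x$ is a convex combination of points of $\Omega$, and $1\le\omega\le1+\varepsilon N\le2$. By (9) and (11),

$$[p,z]>(2-\delta)\mu\qquad\text{for all }z\in\Omega.$$

On the other hand, (10), the bound $\mu\le\phi_i$ and (6) give

$$[p,p]\le\big(2+4\varepsilon NH+2\varepsilon^2N^2H\big)\mu\le(2+24N^2H\theta)\mu\le(2+\delta)\mu .$$

It follows that

$$\Delta(\bar x)=\frac1\omega\Big(\frac{[p,p]}\omega-\min_{z\in\Omega}[p,z]\Big)<\frac{2\delta\mu}\omega .$$

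Finally, $p\ge y\ge0$ implies $f(\bar x)\ge\mu/\omega^2$. Hence $\Delta(\bar x)<2\delta\omega f(\bar x)\le f(\bar x)/H$, and $\bar x$ violates (8). □

Propositions 3.2 and 3.3 together prove the conclusion of this section.

**Theorem 3.4.** *Let $M$ be any real matrix, let $\Omega\ne\emptyset$, and suppose that Assumption 1 holds for $\pi$ and $H$. From any starting vertex, Algorithm 3 returns an exact solution of (1) after $O(n^{16}H^6\log^5(nH))$ linear programs, all with feasible set $\Omega$.*

## 4 From fixed weights to the optimized handicap

From now on $M$ is sufficient. We first show that a breakdown identifies a ratio $\pi_i/\pi_k$ that should be reduced, together with a bound for it made of minors of $M$. Algorithm 1 can then be applied to these ratios.

### 4.1 What a breakdown reveals

**Lemma 4.1.** *From a violation of (7) or (8), at most one LP yields a vector $d$ such that*

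$$\Sigma^-(A,\sigma,d)>H\,\Sigma^+(A,\sigma,d), \tag{12}$$

*where $(A,\sigma)$ is either $(M,\pi)$ or $(M^T,1/\pi)$, with reciprocals taken componentwise.*

*Proof.* It is enough to find $d$ and a number $B$ with

$$\Sigma^+\le B,\qquad\Sigma^+-\Sigma^-<(1-H)B, \tag{13}$$

because then $\Sigma^->\Sigma^++(H-1)B\ge H\Sigma^+$.

Suppose that $x=(v,w)$ and $z=(\tilde v,\tilde w)$ violate (7). Take $(A,\sigma)=(M,\pi)$, $d=v-\tilde v$ and $B=f(x)+f(z)$. Then

$$d_j(Md)_j=(v_j-\tilde v_j)(w_j-\tilde w_j)\le v_jw_j+\tilde v_j\tilde w_j,$$

and $\Sigma^+-\Sigma^-=B-[x,z]$. This gives (13).

Suppose that $x=(v,w)$ violates (8), and put $\Pi:=\operatorname{diag}(\pi)$. The LP dual of $\min_{z\in\Omega}[x,z]$ maximizes $\langle q,d\rangle$ subject to

$$\lambda:=\Pi w+M^Td\ge0,\qquad\lambda':=\Pi v-d\ge0 .$$

At an optimal $d$ we have

$$B:=\Delta(x)=2f(x)-\langle q,d\rangle=\langle\lambda,v\rangle+\langle\lambda',w\rangle.$$

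Moreover,

$$\frac{d_j(M^Td)_j}{\pi_j}=\lambda_jv_j+\lambda_j'w_j-\pi_jv_jw_j-\frac{\lambda_j\lambda_j'}{\pi_j}.$$

For $(A,\sigma)=(M^T,1/\pi)$ we obtain $\Sigma^+\le B$ and $\Sigma^+-\Sigma^-\le B-f(x)<(1-H)B$. □

Let $E=\operatorname{diag}(E_1,\dots,E_n)$ have positive diagonal, and let $\alpha_S$ be the principal minor of $M$ on an index set $S$, with $\alpha_\emptyset=1$. If $(M+E)d=0$, then every product $d_j(Md)_j=-E_jd_j^2$ is nonpositive, and (2) forces $d=0$. Thus

$$\det(M+E)=\sum_S\alpha_S\prod_{j\notin S}E_j$$

never vanishes. It is positive for large multiples of the identity, and hence for all such $E$. Letting $E_j\to0$ on $S$ and $E_j\to\infty$ off $S$ recovers the known fact that $\alpha_S\ge0$.

Fix $i\ne k$ and let $R:=\{1,\dots,n\}\setminus\{i,k\}$. For $S\subseteq R$, let $b_S$ be the minor of $M$ with rows $(S,i)$ and columns $(S,k)$, in that order. Write $S+i$ for $S\cup\{i\}$, and define

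$$\begin{aligned}
\beta_S&:=\alpha_S\,\alpha_{S+i+k}+\alpha_{S+i}\,\alpha_{S+k},\\
C_S&:=\alpha_{S+i+k}+E_i\,\alpha_{S+k}+E_k\,\alpha_{S+i}+E_iE_k\,\alpha_S,\\
e_S&:=\prod_{j\in R\setminus S}E_j .
\end{aligned}$$

For $G:=(M+E)^{-1}$, Cramer's rule and expansion in the variables $E_j$, $j\in R$, give

$$|G_{ik}|=\frac{\big|\sum_{S\subseteq R}b_Se_S\big|}{\sum_{S\subseteq R}C_Se_S}. \tag{14}$$

Since $E_iE_k$ and $E_i/E_k$ can be chosen independently, the arithmetic–geometric mean inequality gives

$$\inf_{E_i,E_k>0}\frac{C_S^2}{E_iE_k}=4\Big(\sqrt{\alpha_S\alpha_{S+i+k}}+\sqrt{\alpha_{S+i}\alpha_{S+k}}\Big)^2\in[4\beta_S,\,8\beta_S]. \tag{15}$$

The next inequality is a quantitative counterpart of the $2\times2$ pivot criterion of Cottle and Guu [2].

**Lemma 4.2.** *Suppose that (2) holds for $\pi^*$ and $\kappa$, and let $h\ge1+4\kappa$. Then, for all $i\ne k$ and $S\subseteq R$,*

$$\pi_i^*\,b_S^2\le2h\,\pi_k^*\,\beta_S. \tag{16}$$

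*In particular, $b_S\ne0$ implies $\beta_S>0$.*

*Proof.* Let $d$ be column $k$ of $G$. Then $d_j(Md)_j=-E_jd_j^2$ for $j\ne k$, while

$$d_k(Md)_k=d_k(1-E_kd_k)\le\frac1{4E_k}.$$

Inequality (2) yields $4\pi_i^*E_iE_kG_{ik}^2\le h\pi_k^*$.

Insert (14) and clear the denominator. Choose $E_j=\tau$ on $S$ and $E_j=1/\tau$ on $R\setminus S$. As $\tau\to0$, we have $e_{S'}/e_S\to0$ for every $S'\ne S$. In the limit,

$$4\pi_i^*E_iE_k\,b_S^2\le h\pi_k^*\,C_S^2 .$$

This holds for all $E_i,E_k>0$, so (15) gives (16). □

**Proposition 4.3.** *Given $d$ satisfying (12), one can find $i\ne k$ and $S\subseteq R$ such that*

$$b_S\ne0,\qquad\pi_i\,b_S^2\ge\frac{2H}{n^2}\,\pi_k\,\beta_S, \tag{17}$$

*using a number of arithmetic operations polynomial in $n$.*

*Proof.* We first find the two indices, and then the set.

a) *The indices.* Put $s:=Ad$ and $\eta:=\Sigma^-/(nH)>0$. Choose

$$E_j:=\begin{cases}|s_j/d_j|&\text{if }d_js_j\ne0,\\ \sigma_js_j^2/\eta&\text{if }d_j=0,\ s_j\ne0,\\ \eta/(\sigma_jd_j^2)&\text{if }d_j\ne0,\ s_j=0,\\ 1&\text{if }d_j=s_j=0.\end{cases}$$

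Let $g:=(A+E)d$ and $J:=\{j\mid d_js_j<0\}$. Then $g_j=0$ on $J$. The number $\sigma_jg_j^2/E_j$ equals $4\sigma_jd_js_j$ when $d_js_j>0$, and is at most $\eta$ when $d_js_j=0$. By (12),

$$\sum_{k\notin J}\frac{\sigma_kg_k^2}{E_k}\le4\Sigma^++n\eta\le\frac{5\Sigma^-}H .$$

Define

$$\gamma:=\max_{i\ne k}\frac{\sigma_i}{\sigma_k}E_iE_k\big((A+E)^{-1}\big)_{ik}^2 .$$

Apply the Cauchy–Schwarz inequality to the rows of $d=(A+E)^{-1}g$ indexed by $J$. This gives

$$\Sigma^-=\sum_{i\in J}\sigma_iE_id_i^2\le|J|\,(n-|J|)\,\gamma\sum_{k\notin J}\frac{\sigma_kg_k^2}{E_k}\le\frac{5n^2\gamma}{4H}\,\Sigma^- .$$

Hence $\gamma\ge H/(2n^2)$. For both choices of $(A,\sigma)$ we have

$$\gamma=\max_{i\ne k}\frac{\pi_i}{\pi_k}E_iE_kG_{ik}^2,$$

as is seen by exchanging $i$ and $k$ in the transposed case. Fix a pair attaining this last maximum.

b) *The set.* We maintain a family $\mathcal S$ of subsets of $R$ such that

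$$\sum_{S\in\mathcal S}b_Se_S\ne0,\qquad\Big|\sum_{S\in\mathcal S}b_Se_S\Big|\ge|G_{ik}|\sum_{S\in\mathcal S}C_Se_S. \tag{18}$$

By (14), the family of all subsets qualifies. For each $j\in R$ in turn, split $\mathcal S$ according to whether $j\in S$. If the first sum in (18) vanishes on one half, then the other half satisfies (18), because $C_S\ge0$. If it vanishes on neither, one half satisfies (18) by the triangle inequality. Keep such a half.

All these sums are easy to compute. In the two determinants behind (14), requiring $j\in S$ sets $E_j$ to zero. Requiring $j\notin S$ deletes row and column $j$ and contributes the factor $E_j$. Thus $O(n)$ determinants lead to a single set $S$ with $b_S\ne0$ and $|b_S|\ge|G_{ik}|C_S$. By (15),

$$\pi_ib_S^2\ge4\pi_iG_{ik}^2E_iE_k\,\beta_S=4\gamma\,\pi_k\beta_S\ge\frac{2H}{n^2}\,\pi_k\beta_S .\qquad\square$$

### 4.2 Updating the weights

Let $I$ now be the set of ordered pairs $(i,k)$ with $i\ne k$. Call $r\in(0,\infty]^I$ admissible if the linear system

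$$\pi_j\ge1\quad(j=1,\dots,n),\qquad\pi_i\le r_{ik}\pi_k\quad\text{whenever }r_{ik}<\infty \tag{19}$$

is feasible. Increasing $r$ preserves admissibility.

**Algorithm 4** Method with adaptive weights.

If $\Omega=\emptyset$, report this and stop. Otherwise, set $h:=1$.

1. Start Algorithm 1 afresh, with admissibility defined by (19) and with the following test.
   - (a) Take a vertex $\pi$ of (19), and run Algorithm 3 with $\pi$ and $H:=2n^2h$. If it returns a solution, output that solution and stop.
   - (b) Otherwise, compute $i$, $k$ and $S$ by Proposition 3.3, Lemma 4.1 and Proposition 4.3. Supply the cut $((i,k),\nu)$ with $\nu:=2h\beta_S/b_S^2$.
2. If the run in Step 1 is exhausted, double $h$ and go to Step 1.

**Theorem 4.4.** *Let $M\in\mathbb R^{n\times n}$ be sufficient, with optimized handicap $\kappa^*$, and let $q\in\mathbb R^n$. Then:*

1. *Algorithm 4 finds that $\Omega$ is empty or returns an exact solution of (1).*
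2. *It solves $O(n^{36}(1+\kappa^*)^6\log^7(n+\kappa^*))$ LPs, each with $O(n)$ variables and $O(n^2)$ constraints. The number of other arithmetic operations is polynomial in $n$ and $\kappa^*$.*
3. *For rational data, all numbers that it forms, including the data of the LPs, have encoding length polynomial in $\kappa^*$ and in the encoding length of $(M,q)$.*

*Proof.* Assume that $\Omega\ne\emptyset$.

a) *Each value of $h$ needs few tests.* Lemma 4.2, applied with the handicap of $M$, shows that each cut value $\nu$ is positive. By (17), the choice $H=2n^2h$ and (19),

$$\nu\le\frac{\pi_i}{2\pi_k}\le\frac{r_{ik}}2 .$$

For fixed $h$, Corollary 2.3 applies to the set of all possible cut values. By Proposition 2.4, Step 1 therefore involves at most $T(n^2)=O(n^8\log^2n)$ systems (19), and at most that many runs of Algorithm 3.

b) *The value of $h$ stays bounded.* Suppose that $h>1+4\kappa^*$. Then (2) holds for some $\pi^*$ and some $\kappa$ with $1+4\kappa\le h$. We may normalize $\pi^*$ so that all its entries are at least $1$. By Lemma 4.2, every cut satisfies $\pi_i^*/\pi_k^*\le\nu$. Hence $\pi^*$ solves (19) with $r=u$ throughout the run, and exhaustion is impossible. By a), the run ends with a solution.

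This proves item 1, and shows that $h$ never exceeds $2(1+4\kappa^*)$.

c) *Counting.* By a) and Proposition 3.2, one value of $h$ costs

$$O\big(n^8\log^2n\cdot n^{16}(n^2h)^6\log^5(nh)\big)$$

LPs. Summing over the powers of two up to $2(1+4\kappa^*)$ gives the stated bound. The work between two consecutive LPs is polynomial in $n$. This proves item 2.

d) *Encoding lengths.* Every finite entry of $u$ or $a$, at any level, is either half of a vertex coordinate of $\Omega$ or a number $2h\beta_S/b_S^2$. These have polynomial length regardless of the history of the run. The same is then true of the radii and of the vertices $\pi$ of (19).

Within one run of Algorithm 3, the point $y$ is obtained from vertices of $\Omega$ by polynomially many convex combinations with the fixed coefficient $t$. It therefore has polynomial length, and so do the costs and witnesses.

The vectors $\bar x$ and $d$, the matrices $E$ and $G$, and the determinants in Proposition 4.3 are obtained from these data through a bounded number of successive stages. Each stage consists of explicit rational formulas, an LP, or Gaussian elimination, and so preserves polynomial length. None of these auxiliary quantities is carried into the next run. This proves item 3. □

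**Corollary 4.5.** *Suppose that the subproblems are solved by a strongly polynomial LP algorithm. Then every sufficient LCP is solved with a number of arithmetic operations polynomial in $n$ and $\kappa^*$. The resulting algorithm is strongly polynomial on every class of sufficient matrices for which $\kappa^*$ is bounded by a polynomial in $n$.*

*Proof.* An optimal point of an LP with a pointed feasible set can be converted to an optimal vertex in strongly polynomial time. One moves within the optimal face, making one more independent constraint active at each move. The claim now follows from Theorem 4.4. □

An LP algorithm with a strongly polynomial operation count is presented in [18]. Theorem 4.4 does not depend on that preprint.

## 5 Examples

The following examples show what the parameter $\kappa^*$ does and does not remove. We report no numerical experiments, since the constants in (6) were chosen for the proof.

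**Example 5.1.** Let $M$ be lower triangular with positive diagonal, and put $W:=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. As $\varepsilon\downarrow0$, the matrix $WMW^{-1}$ tends to the diagonal of $M$. Hence $W^2M=W(WMW^{-1})W$ is positive definite for small $\varepsilon$, and $\kappa^*=0$. The handicap itself can be exponential in $n$, even for entries in $\{-1,0,1\}$ [6]. Algorithm 4 uses polynomially many LPs on these problems without being told their structure.

**Example 5.2.** For $K>0$, let

$$M=\begin{pmatrix}1&K&0\\0&1&K\\K&0&1\end{pmatrix}.$$

Its principal minors are $1$ and $1+K^3$, so it is a P-matrix and is sufficient. For $S=\emptyset$ and each of the pairs $(1,2)$, $(2,3)$, $(3,1)$, we have $b_S=K$ and $\beta_S=2$. Multiplying the three inequalities (16) gives

$$1+4\kappa^*\ge K^2/4 .$$

For $K>2$, no positive diagonal scaling makes this problem monotone, and Theorem 4.4 still applies. The same example shows that $\kappa^*$ can be exponential in the encoding length of $M$.

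## 6 Conclusions and remarks

For sufficient linear complementarity problems, the number of LP subproblems needed to reach an exact solution is bounded by a polynomial in the dimension and the optimized handicap. The freedom to choose the two norms, which is a feature of [1], is essential to our proof. One norm shapes the trust region, the other defines the merit function, and the same rule updates both. Quadratic convergence appears in the radii throughout the run, and Lemma 2.2 converts it into a bound independent of the size of the data.

Two questions remain. The first is whether a bound free of the bit length can match the square-root dependence on the handicap obtained in [16]. The second is whether $\kappa^*$ can be removed altogether. That would put all P-matrix LCPs in polynomial time, and we have not proved it.
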